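# Compliance-Robust Fairness through Batched Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic advice is compliance-robustly fair if no pattern of human compliance makes the final decisions less fair than the human's own. Ge, Bastani and Bastani showed that this is very restrictive when the human accepts or rejects advice case by case. We ask how much coarser the human's discretion must be for the restriction to disappear. We show that every policy that is strictly fairer than the human becomes compliance-robustly fair once its recommendations are packaged into suitable all-or-nothing batches. The batch size does not grow with the population. It depends on the ratio $\kappa$ between the influence of one recommendation and the policy's fairness improvement. For two groups, the optimal size is exactly $\lceil\kappa\rceil+1$. For any smooth norm of a vector of disparities, we determine it up to logarithmic factors from how far the norm is from Euclidean. For $\ell_p$ norms of subgroup gaps, $1<p<\infty$, it is $\Theta(\kappa^{1/(1-|1/2-1/p|)})$, uniformly in the number of subgroups. For the worst gap among $m\ge\kappa^3$ subgroups it is $\Theta(\kappa^2\log m)$. Well below these subgroup thresholds, every compliance-robust policy can be forced to forfeit almost all of the available accuracy gain.

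## 1. Introduction

Organizations that adopt predictive algorithms usually leave the last word to a person. This oversight has a cost. A decision-maker who follows advice selectively can widen disparities, as has been documented in criminal sentencing (Stevenson and Doleac 2024).

Ge, Bastani and Bastani (2023), henceforth GBB, respond by constraining the algorithm. They require that no compliance pattern reduce fairness, and they characterize the policies that qualify. Such a policy may never lower the score of anyone in the disadvantaged group, or raise the score of anyone in the advantaged group, however wrong the human is about that person.

However, this conclusion depends on the unit of discretion being a single case. Many reviews concern a slate of candidates, a pool of loans or a queue of claims. If a batch of recommendations must be accepted or rejected as a whole, a correction that widens the gap can be tied to one that narrows it. With one batch, fairness in isolation is enough, but oversight is nominal. With singleton batches, we are in the setting of GBB. *How small can the batches be if every fairer algorithm is to remain usable?*

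We answer this question in terms of the *leverage* $\kappa$, defined in Section 2. For large populations, the optimal batch sizes are as follows.

| Fairness criterion | Optimal batch size |
|---|---|
| Equality of opportunity, two groups | exactly $\lceil\kappa\rceil+1$ |
| $\ell_2$ norm of any number of subgroup gaps | $\Theta(\kappa)$ |
| $\ell_p$ norm, $1<p\le2$ | $\Theta_p(\kappa^{2p/(3p-2)})$ |
| $\ell_p$ norm, $2\le p<\infty$ | $\Theta_p(\kappa^{2p/(p+2)})$ |
| Worst gap among $m\ge\kappa^3$ subgroups | $\Theta(\kappa^2\log m)$ |

None of these guarantees allows any slack in fairness. The $\ell_p$ rates come from a characterization that covers all smooth norms.

The obvious approach is to make each batch representative of the population, which takes order $\kappa^2$ cases in the Euclidean norm. Our batches are polynomially smaller. Each may be far from representative, but their errors point in such different directions that no selection of batches adds up to harm.

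### 1.1. Related Literature

Morgan and Pass (2019) and Gillis et al. (2021) show that fairness properties of an algorithm need not survive human use. GBB introduce compliance-robust fairness and solve the case of singleton batches and two groups. They remark that prior knowledge about the compliance function enlarges the feasible set. Alur et al. (2024) obtain accuracy guarantees against a given class of compliance patterns. In our problem the designer chooses that class, and we determine how fine it can be. Troxell et al. (2026) and Ghosh et al. (2026) enforce fairness within batches of predictions or blocks of a stream, with no human choosing among them.

The closest mathematical results partition vectors into parts that are each representative. Bárány and Doerr (2006) give dimension-dependent bounds. Dimension-free bounds come from the centroid estimates behind no-dimension Tverberg theorems (Adiprasito et al. 2020, Ivanov 2021, Har-Peled and Robson 2023). For our problem, these give batches of size $O_p(\kappa^{\max\{2,\,p/(p-1)\}})$. We improve this exponent for every $p\in(1,\infty)$.

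We borrow recursive halving from that literature and perform each split with the Gram–Schmidt walk (Bansal et al. 2018), augmented as in Harshaw et al. (2024). The new step is a simultaneous bound on all unions of batches, strong enough for the curvature of the norm to absorb it. Our general lower bound combines a volume argument in the style of Lovász et al. (1986) with a theorem of Matoušek et al. (2020).

## 2. Problem Formulation

**Decisions and fairness.** There are $N$ individuals, and individual $i$ is qualified with known probability $\eta_i$. A *policy* $\pi\in[0,1]^N$ lists the probabilities of a favorable decision. As in GBB, the human's unassisted policy $\pi_H$ is known, and $\pi_A$ denotes the algorithmic policy.

A fairness criterion consists of vectors $z_i\in\mathbb R^m$ and a norm $\|\cdot\|$, whose dual we write $\|\cdot\|_*$. The *disparity* and *unfairness* of a policy are
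$$g(\pi)=\frac1N\sum_i\pi_iz_i,\qquad \alpha(\pi)=\|g(\pi)\|.$$
We have two examples in mind.

- *Equality of opportunity* (Hardt et al. 2016). Individual $i$ is in group $a_i\in\{0,1\}$. Put $q_a=\frac1N\sum_{i:a_i=a}\eta_i$ and $z_i=(2a_i-1)\eta_i/q_{a_i}$. Then $\alpha$ is the gap in true positive rates studied by GBB.
- *Subgroup $\ell_p$ fairness.* Let $G_1,\dots,G_m$ be possibly overlapping groups, and let $\bar\eta$ be the mean of the $\eta_i$. Put $\mu_j=\sum_{i\in G_j}\eta_i/(N\bar\eta)$ and $z_{ij}=(\eta_i/\bar\eta)(\mathbf 1\{i\in G_j\}-\mu_j)$, and use the $\ell_p$ norm. Then $g_j$ is $\mu_j$ times the difference between the true positive rate of $G_j$ and the overall rate. For $p=\infty$, this is the true-positive version of the criterion of Kearns et al. (2018).

**Batched compliance.** A *$b$-batching* $\mathcal B$ is a partition of the individuals into sets of size at most $b$. Given a compliance function $c:\mathcal B\to[0,1]$, the joint policy is
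$$\pi_{C,i}=\pi_{H,i}+c(B)(\pi_{A,i}-\pi_{H,i})\qquad(i\in B).$$

**Definition 1.** A batching is *robust* for $\pi_A$ if $\alpha(\pi_C)\le\alpha(\pi_H)$ for every $c$.

For $b=1$, this is compliance-robust fairness with one individual per type. Write $v_i=(\pi_{A,i}-\pi_{H,i})z_i$ and $v(B)=\sum_{i\in B}v_i$, and use the same notation for sums of other quantities. Then
$$g(\pi_C)=g(\pi_H)+\frac1N\sum_{B\in\mathcal B}c(B)\,v(B).$$
By convexity, it suffices to check compliance functions with values in $\{0,1\}$.

**Definition 2.** Suppose $\delta=\alpha(\pi_H)-\alpha(\pi_A)>0$. The *leverage* of $\pi_A$ is $\max_i\|v_i\|/\delta$.

Leverage is at least 1. Leverage $\kappa$ means that the whole fairness improvement is worth $N/\kappa$ recommendations of the most influential kind.

For a family of criteria, the *optimal batch size* $b^*(\kappa)$ is the least $b$ such that every instance with leverage at most $\kappa$ has a robust $b$-batching, once $N$ is large enough in terms of $\kappa$ and the family.

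**Performance.** The loss is $L(\pi)=\frac1N\sum_iL_i(\pi_i)$, where each $L_i$ takes values in $[0,1]$. We write $\pi_*$ for a minimizer. Logarithms are natural.

## 3. Characterization of the Batch Size for Two Groups

For intuition, suppose the algorithm would reverse four decisions in the disadvantaged group. It would accept one person with $\eta=0.9$ and reject three with $\eta=0.2$. All four changes improve accuracy. Each rejection alone lowers the group's true positive rate, so GBB must forgo all three. As one batch, the four changes raise that rate. Our first result shows that the whole population can be packed in this way.

**Theorem 1.** *For equality of opportunity and any $N$, every policy with leverage at most $\kappa$ has a robust $(\lceil\kappa\rceil+1)$-batching, which can be found in $O(N)$ operations. For every $\kappa>1$, $b^*(\kappa)=\lceil\kappa\rceil+1$.*

The proof is in Appendix A.1. To illustrate, let $q=\min\{q_0,q_1\}$ equal $0.3$. If the algorithm closes a ten-point gap and moves no score by more than $0.3$, then batches of 11 suffice, whatever the caseload.

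It follows that the accuracy cost of robustness vanishes as batches grow.

**Corollary 1.** *Suppose the $L_i$ are convex, $\alpha(\pi_H)>0$ and $b\ge2$. Some policy $\pi_A$ with a robust $b$-batching satisfies*
$$L(\pi_A)\le\min\{L(\pi):\alpha(\pi)\le\alpha(\pi_H)\}+\frac{1}{q\,\alpha(\pi_H)(b-1)}.$$

*Proof.* Call the last term $\epsilon$. If $\epsilon\ge1$, take $\pi_H$. Otherwise, mix the constrained minimizer with a constant policy, giving the latter weight $\epsilon$. The loss rises by at most $\epsilon$. Constant policies have zero disparity, so $\delta\ge\epsilon\alpha(\pi_H)$. The leverage is therefore at most $1/(q\delta)\le b-1$, and Theorem 1 applies. ∎

The minimum above is the best that full automation can do without reducing fairness. Batching does not remove the ordinary conflict between accuracy and fairness, which drives Proposition 1 of GBB. It removes, at rate $1/b$, the additional cost caused by selective compliance.

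## 4. Characterization of the Batch Size for Smooth Criteria

With many disparities, a small batch cannot offset all of them. What can be achieved depends on two properties of the norm.

**Definition 3.** Let $1<r\le2$ and $D\ge1$. The norm is *$(r,D)$-smooth* if every $x$ has a functional $x^\sharp$ with $\|x^\sharp\|_*\le\|x\|^{r-1}$ such that
$$\|x+h\|^r\le\|x\|^r+r\langle x^\sharp,h\rangle+D\|h\|^r\qquad\text{for all }h.$$

The $\ell_p$ norm is $(2,p-1)$-smooth for $2\le p<\infty$ (see Pinelis 1994). It is $(p,2)$-smooth for $1<p\le2$, by the corresponding scalar inequality in each coordinate.

**Definition 4.** Let $\gamma(n)$ be the least number such that any $n$ vectors in the unit ball can be written as $Tu_1,\dots,Tu_n$, where $\|u_i\|_2\le1$ and $T$ is linear with $\|Tu\|\le\gamma(n)\|u\|_2$ for all $u$.

This is the classical constant of factorization through Hilbert space. It is always at least 1, and it equals 1 for Euclidean norms. Splitting $kn$ vectors into $k$ sets and taking a direct sum gives
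$$\gamma(kn)\le\sqrt k\,\gamma(n).\tag{1}$$

**Theorem 2.** *Let the norm be $(r,D)$-smooth, and let $\pi_A$ have leverage at most $\kappa$. There is a constant $C=C(r,D)$ such that a robust $b$-batching exists whenever*
$$b\ge C\kappa\,\gamma(b)\qquad\text{and}\qquad N^{r-1}\ge C\kappa^r(\log 2N)^{2-r}.$$
*If also $b\,(L(\pi_H)-L(\pi_A))\ge C$, the batching can be chosen so that $L(\pi_C)\le L(\pi_H)$ for every compliance function.*

The dimension $m$ appears in neither condition. The batching is produced by the following procedure, which succeeds with probability at least $0.4$.

> **Algorithm 1 (Balanced halving).**
> 1. If $N\le b$, return a single batch.
> 2. Choose $K$ such that $b/4<N/2^K\le b/2$.
> 3. Starting from the whole population, split every current set in two with the random signs of Lemma 3. Do this for $K$ rounds.
> 4. Return the resulting $2^K$ sets.

The first condition of Theorem 2 is necessary for every norm, up to a logarithmic factor.

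**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix any norm on $\mathbb R^m$ and any $b\ge2$, and suppose that*
$$\kappa\,\gamma(b)\ge C\,b\log^{3/2}b.$$
*Then, for arbitrarily large $N$, there are vectors $z_i$, a human policy, and a perfectly fair $\pi_A$ of leverage at most $\kappa$ that has no robust $b$-batching.*

Both proofs are in Appendix A.2. Together they say that, for smooth norms, the threshold is where $b/\gamma(b)$ reaches $\kappa$, up to a factor of $\log^{3/2}b$.

**Small populations.** A condition on $N$ cannot be dropped. Take the $\ell_p$ norm with $1<p\le2$ and $m=N$. Let $\kappa\ge3$ and $\|g_0\|_p=3/\kappa$, and put $z_i=g_0+\mathbf 1/N-e_i$, $\pi_H\equiv1$ and $\pi_A\equiv0$. The leverage is at most $\kappa$.

If $b\le N/3$, some union $I$ of batches contains a fraction $t\in[1/3,2/3]$ of the population. Accepting it gives disparity $(1-t)g_0+(\mathbf 1_I-t\mathbf 1)/N$, whose norm is at least $N^{1/p-1}/3-3/\kappa$. This reduces fairness when $N<(\kappa/18)^{p/(p-1)}$. In particular, for $p=2$, both requirements $b\gtrsim\kappa$ and $N\gtrsim\kappa^2$ are sharp.

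## 5. Performance of Policies with Small Batches

So far, the lower bounds concern the implementation of a given policy. A designer might hope to use smaller batches by changing the policy. The next result rules this out in the worst case, even when accuracy and fairness do not conflict. Put $\beta=|1/2-1/p|$.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for $b\ge1$, $\kappa\ge10$ and $1\le p<\infty$. There are arbitrarily large instances of subgroup $\ell_p$ fairness in which $\pi_*$ is perfectly fair and has leverage at most $\kappa$, but every policy $\pi$ with a robust $b$-batching satisfies*
$$\frac{L(\pi_H)-L(\pi)}{L(\pi_H)-L(\pi_*)}\le\frac{C\,b^{1-\beta}}{\kappa}.$$
*For $p=\infty$ and any integer $1\le d\le b$, the same holds with at most $bC^d$ groups and with right-hand side $C\sqrt{b/d}\,/\kappa$.*

The proof is in Appendix A.3.

## 6. Smooth Criteria vs. Worst-Group Fairness

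We can now establish the remaining rates from the introduction.

**Theorem 5.** *Consider subgroup $\ell_p$ fairness.*

1. *For $1<p<\infty$, with no restriction on the number of groups, $b^*(\kappa)=\Theta_p(\kappa^{1/(1-\beta)})$.*
2. *For $p=\infty$ with $m$ groups, batches of size $O(\kappa^2\log 2m)$ suffice for every $N$. If $\kappa$ exceeds an absolute constant and $m\ge\kappa^3$, then $b^*(\kappa)=\Theta(\kappa^2\log m)$.*

The proof is in Appendix A.4. Ties explain the difference between the two parts. If many groups share the worst gap, each batch must avoid worsening any of them, because the human may accept that batch alone. A smooth criterion imposes only one such first-order constraint. A regulator who combines subgroup gaps by a root sum of squares can therefore monitor any number of groups with batches of size $O(\kappa)$.

## 7. Conclusion

The cost of compliance-robust fairness depends on the granularity of human discretion. With batches of the sizes determined here, a designer can choose any policy that is strictly fairer than the human and obtain robustness afterwards by packaging its recommendations.

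Like GBB, we assume that $\pi_H$ is known and that rejected advice leaves it unchanged. We also assume that cases can be reviewed together, which suits screening and portfolio decisions better than sentencing. We have not closed the logarithmic gap for general norms. Nor have we determined the optimal size for $p=1$, or for $p=\infty$ with few groups.

## Appendix A. Theoretical Results

### A.1. Proof of Results in Section 3

The following lemma uses the sign-alternating order familiar from the one-dimensional Steinitz lemma.

**Lemma 1.** *Let $k\ge1$ be an integer. Any finite list of numbers $w_i\in[-1,1]$ with mean at least $1/k$ can be partitioned, in linear time, into sets of size at most $k+1$ with nonnegative sums.*

*Proof.* Call a nonempty set $B$ *removable* if $|B|\le k+1$ and $0\le w(B)\le|B|/k$. Deleting a removable set preserves the hypothesis on the remaining numbers. So it suffices either to find such a set or to finish the partition. First remove all numbers in $[0,1/k]$ as singletons. Every remaining positive number exceeds $1/k$.

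Build a sequence, starting from the empty one. When its sum is nonnegative, append an unused negative number. When its sum is negative, append an unused positive number, which exists because the total is positive. All running sums lie in $[-1,1)$.

Suppose the sum $\sigma$ is nonnegative at some length $s\le k+1$. If the sequence is removable, stop. If no negative number is left, stop as well, since the sequence and the remaining singletons complete the partition.

Otherwise $\sigma\ge s/k$, and so $s<k$. One negative number followed by $k-s$ positive ones would bring the sum above $s/k-1+(k-s)/k=0$. Hence the sum is nonnegative again at some length in $(s,k+1]$. The process therefore stops by length $k+1$. Each number is handled a constant number of times. ∎

**Proof of Theorem 1.** By symmetry, assume $g(\pi_H)>0$. Put $w_i=-v_i/\max_j|v_j|$.

A batching is robust if and only if $w(B)\ge0$ for every batch. Necessity follows by accepting a single batch. For sufficiency, the condition gives $g(\pi_A)\le g(\pi_C)\le g(\pi_H)$, and $|g(\pi_A)|\le g(\pi_H)$.

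The mean of the $w_i$ is $(g(\pi_H)-g(\pi_A))/\max_j|v_j|\ge1/\kappa$. Lemma 1 with $k=\lceil\kappa\rceil$ gives the upper bound.

For the lower bound, choose $u$ with $1/\kappa<u<1/(k-1)$. Take two groups of equal size and $\eta_i=1/2$, so that $z_i=\pm2$. Let $w_1=-1$ and $w_i=u$ for $i>1$. Set
$$\pi_A\equiv\tfrac12,\qquad \pi_{H,i}=\tfrac12+\tfrac12w_i\operatorname{sign}(z_i).$$
Then $v_i=-w_i$, $g(\pi_A)=0$, and $g(\pi_H)$ is the mean of the $w_i$. For large $N$, the leverage is at most $\kappa$. The batch of individual 1 needs at least $1/u>k-1$ other members, so its size is at least $k+1$. ∎

### A.2. Proof of Results in Section 4

We use three published results. Throughout, the $\zeta_i$ are independent standard Gaussians.

- **(F1)** (Bansal et al. 2018, Theorem 1.3 of the arXiv version.) If $\|w_i\|_2\le1$ for all $i$, there are random signs $\chi_i$ such that $\mathbb E\exp\langle\theta,\sum_i\chi_iw_i\rangle\le\exp(20\|\theta\|_2^2)$ for all $\theta$.
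- **(F2)** (Talagrand's comparison inequality; Vershynin 2018, Corollary 8.6.3.) If $\mathbb E\exp\langle\theta,\chi\rangle\le\exp(\sigma^2\|\theta\|_2^2)$ for all $\theta$, then $\mathbb E\|\sum_i\chi_iv_i\|\le O(\sigma)\,\mathbb E\|\sum_i\zeta_iv_i\|$ for any vectors in any normed space.
- **(F3)** (Matoušek et al. 2020, Theorem 3.1 of the arXiv version.) Let $\gamma_2(A)$ be the least possible maximum Euclidean row norm of $P$ over factorizations $A=PQ$ in which the columns of $Q$ have Euclidean norm at most 1. If $A$ has rank at most $b$, where $b\ge2$, then some $k\times k$ submatrix $M$ satisfies $\gamma_2(A)\le O(\log b)\,|\det M|^{1/k}$.

The first lemma is the necessary condition behind our lower bounds.

**Lemma 2.** *If $\mathcal B$ is robust, then $\sum_B|\langle\phi,v(B)\rangle|\le2N\alpha(\pi_H)\|\phi\|_*$ for every functional $\phi$.*

*Proof.* Compare accepting exactly the batches with $\langle\phi,v(B)\rangle>0$ and accepting exactly the others. Both disparities have norm at most $\alpha(\pi_H)$. Apply $\phi$ to their difference. ∎

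The next lemma performs one split.

**Lemma 3.** *There is an absolute constant $C_0\ge2$ such that the following holds in every norm. Let $|I|\le n$, and for $i\in I$ let $\|v_i\|\le1$ and $f_i\in[-1,1]^3$. There are random signs $\chi_i$ such that $\xi=\sum_i\chi_iv_i$ satisfies*
$$\Big\|\sum_i\chi_if_i\Big\|_\infty\le C_0\quad\text{and}\quad\|\xi\|\le C_0\,\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|\quad\text{surely},$$
$$\mathbb E\exp\langle\phi,\xi\rangle\le\exp\big(200\,\gamma(n)^2\|\phi\|_*^2\big)\quad\text{for all }\phi.$$

*Proof.* Write $v_i=Tu_i$ as in Definition 4. Apply (F1) to the vectors $(u_i,e_i,f_i)/\sqrt5$, and multiply all signs by one independent uniform sign. The law of $\chi$ is then symmetric. Each of $\sum_i\chi_iu_i$, $\chi$ and $\sum_i\chi_if_i$ has moment generating function at most $\exp(100\|\theta\|_2^2)$.

In particular, $\mathbb E\exp\langle\phi,\xi\rangle\le e^s$ with $s=100\gamma(n)^2\|\phi\|_*^2$. By (F2) and Markov's inequality, the event $\mathcal E$ that the first two bounds hold has probability at least $1/2$ when $C_0$ is large.

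This event is invariant under $\chi\mapsto-\chi$. Conditioning on it gives
$$\mathbb E[e^{\langle\phi,\xi\rangle}\mid\mathcal E]=1+\mathbb E[\cosh\langle\phi,\xi\rangle-1\mid\mathcal E]\le1+2(e^s-1)\le e^{2s}.\qquad∎$$

We also need a martingale inequality. It is in the spirit of Pinelis (1994), but its tail depends only on one-dimensional variances.

**Lemma 4.** *Let the norm be $(r,D)$-smooth, and let $X_1,\dots,X_n$ be adapted random vectors. Suppose that $\mathbb E[\exp\langle\phi,X_j\rangle\mid\text{past}]\le\exp(\sigma_j^2\|\phi\|_*^2/2)$ for all $\phi$, where the $\sigma_j$ are constants with $\sum_j\sigma_j^2\le V$. Suppose also that $D\sum_j\|X_j\|^r\le W$ surely. If $\lambda>0$ and $\lambda^r\ge2W$, then*
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{32V}\Big).$$

*Proof.* Let $Y_j$ be the partial sums, and let $\tau$ be the first $j$ with $\|Y_j\|>\lambda$, or $\infty$ if there is none. Put $Q=\sum_{j\le\min(\tau,n)}\langle Y_{j-1}^\sharp,X_j\rangle$. If $\tau\le n$, summing the smoothness inequality gives $\lambda^r<rQ+W$, so $Q>\lambda^r/4$.

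The functionals $\mathbf 1\{j\le\tau\}Y_{j-1}^\sharp$ are predictable and have dual norm at most $\lambda^{r-1}$. Hence $\mathbb Ee^{uQ}\le\exp(u^2\lambda^{2r-2}V/2)$ for all real $u$. Chernoff's bound finishes the proof. ∎

**Proof of Theorem 2.** A single batch is robust by convexity, so assume $N>b$. Rescale the $z_i$ so that $\max_i\|v_i\|=1$. Then $\delta\ge1/\kappa$. Write $g_H=g(\pi_H)$, $g_A=g(\pi_A)$, $\alpha=\|g_H\|$ and $\phi_0=g_H^\sharp/\alpha^{r-1}$. Run Algorithm 1 with
$$f_i=\big(1,\ \langle\phi_0,v_i\rangle,\ L_i(\pi_{A,i})-L_i(\pi_{H,i})\big).$$

The splits form a binary tree with $J=2^K$ leaves. Node $\nu$ has a set $I_\nu$ and a height $h(\nu)$, with leaves at height 0. An internal node has a signed sum $\xi_\nu$, and its children $\nu\pm$ satisfy
$$v(I_{\nu\pm})=\tfrac12\big(v(I_\nu)\pm\xi_\nu\big).\tag{2}$$

*Step 1: scalar balance.* The analogue of (2) for $f$ and induction from the root give
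$$\big\|f(I_\nu)-2^{h(\nu)}f([N])/J\big\|_\infty\le C_0.\tag{3}$$
Since $\kappa\gamma(b)\ge1$, we may assume $b>4C_0$. The first coordinate of (3) shows that $0<|I_\nu|\le2^{h(\nu)}b$. So the leaves form a $b$-batching, and $K\le\log_2N$.

The third coordinate shows that every batch weakly lowers the loss if $b(L(\pi_H)-L(\pi_A))\ge4C_0$. This gives the last claim of the theorem.

*Step 2: expansion of a compliance pattern.* Fix a set $S$ of $k\ge1$ leaf positions, and put $t=k/J$. Let $s_\nu$ be the fraction of leaves below $\nu$ that lie in $S$. For internal nodes, let $\theta_\nu=(s_{\nu+}-s_{\nu-})/2$. These numbers are not random. By (2),
$$s_{\nu+}v(I_{\nu+})+s_{\nu-}v(I_{\nu-})=s_\nu v(I_\nu)+\theta_\nu\xi_\nu.$$
Summing over the tree, we find that accepting exactly $S$ yields
$$g(\pi_C)=(1-t)g_H+tg_A+x_S,\qquad x_S=\frac1N\sum_\nu\theta_\nu\xi_\nu.\tag{4}$$

We have $s_{\nu+}^2+s_{\nu-}^2=2(s_\nu^2+\theta_\nu^2)$, so telescoping gives $\sum_\nu2^{h(\nu)}\theta_\nu^2=k-Jt^2\le k$. Also $|\theta_\nu|\le s_\nu$, which gives $\sum_\nu2^{h(\nu)}|\theta_\nu|\le kK$. Hölder's inequality now yields
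$$\sum_\nu2^{h(\nu)}|\theta_\nu|^r\le(kK)^{2-r}k^{r-1}=kK^{2-r}.$$

*Step 3: all patterns at once.* Order the nodes from the root down, and apply Lemma 4 to $X_\nu=\theta_\nu\xi_\nu$. By Lemma 3, (1) and Step 2, we may take $V=400k\gamma(b)^2$.

Applying Definition 3 one summand at a time gives $\mathbb E\|\sum_{i\in I}\zeta_iv_i\|^r\le D|I|$. Thus $\|\xi_\nu\|^r\le C_0^rD\,2^{h(\nu)}b$, and we may take $W=C_0^rD^2kbK^{2-r}$. Set
$$\lambda_k=\max\Big\{160\,\gamma(b)\,k\sqrt{\log(eJ/k)},\ (2W)^{1/r}\Big\}.$$
Lemma 4 gives $\mathbb P(N\|x_S\|>\lambda_k)\le(eJ/k)^{-2k}$. There are at most $(eJ/k)^k$ sets of size $k$, and $\sum_{k\ge1}e^{-k}<0.6$. With probability at least $0.4$, therefore, $N\|x_S\|\le\lambda_{|S|}$ for all nonempty $S$.

Fix such an outcome. Since $k/N\le4t/b$,
$$\|x_S\|^r\le t\cdot\max\left\{\Big(\frac{640\gamma(b)}b\Big)^r t^{r-1}\log^{r/2}\frac et,\ \ \frac{8C_0^rD^2K^{2-r}}{N^{r-1}}\right\}.$$
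The function $t^{r-1}\log^{r/2}(e/t)$ is bounded on $(0,1]$. Moreover, $Nx_S=\sum_{B\in S}\big(v(B)-v([N])/J\big)$, so the second coordinate of (3) gives $\langle\phi_0,x_S\rangle\le4C_0t/b$. For $C(r,D)$ large enough, the hypotheses of the theorem imply
$$\|x_S\|^r\le\frac{t\delta^r}{4D}\qquad\text{and}\qquad\langle\phi_0,x_S\rangle\le\frac{t\delta}2.\tag{5}$$

*Step 4: fairness is not reduced.* If $t\ge1/2$, then (5) gives $\|x_S\|\le\delta/2$. By (4), $\alpha(\pi_C)\le\alpha-t\delta+\delta/2\le\alpha$.

If $t<1/2$, write
$$g(\pi_C)=\tfrac12\big[(1-2t)g_H+2tg_A\big]+\tfrac12\big[g_H+2x_S\big].$$
The first bracket has norm at most $\alpha-2t\delta$. For the second, smoothness, (5) and $\delta\le\alpha$ give
$$\|g_H+2x_S\|^r\le\alpha^r+r\alpha^{r-1}t\delta+t\delta^r\le\alpha^r+2r\alpha^{r-1}t\delta\le(\alpha+2t\delta)^r.$$
Averaging the two bounds gives $\alpha(\pi_C)\le\alpha$. ∎

**Proof of Theorem 3.** Choose $x_1,\dots,x_b$ in the unit ball such that every factorization as in Definition 4 has $\|T\|\ge\gamma(b)/2$. Choose finitely many functionals $\phi_j$ in the dual unit ball with $\max_j|\langle\phi_j,x\rangle|\ge\|x\|/2$ for all $x$. Let $A=(\langle\phi_j,x_i\rangle)_{j,i}$.

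Given a factorization $A=PQ$ as in (F3), restrict $P$ to the column span of $Q$ and compose it with the inverse of $x\mapsto(\langle\phi_j,x\rangle)_j$. This factors the $x_i$ with $\|T\|$ at most twice the largest row norm of $P$. Hence $\gamma_2(A)\ge\gamma(b)/4$.

By (F3), after relabeling, $M=(\langle\phi_j,x_i\rangle)_{j,i\le k}$ has $\Gamma=|\det M|^{1/k}=\Omega(\gamma(b)/\log b)$ for some $k\le b$. For $C$ large enough, the hypothesis gives
$$\kappa\Gamma\ge2000\,b\sqrt{\log b}.\tag{6}$$
Hadamard's inequality gives $\Gamma\le\sqrt k$, so $\kappa\ge3$. If $k<\log b$, then (6) gives $\kappa>b$. In that case, use the instance of Theorem 1 with each $z_i$ multiplied by a fixed unit vector. Assume from now on that $k\ge\log b$.

*Frequencies that no batch can match.* Put $|u|_M=\|Mu\|_1/k$ and $\tau=\Gamma/(100b)$. A ball of radius $\tau$ in this norm has volume
$$\frac{(2k\tau)^k}{k!\,\Gamma^k}\le\Big(\frac{2e}{100b}\Big)^k.$$
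Consider the points $n/s$, where $1\le s\le b$ is an integer, $n\in\mathbb Z_{\ge0}^k$ and $\sum_in_i\le s$. Since $b\le e^k$, there are at most $b\binom{b+k}k\le(2e^2b/k)^k$ of them. The closed balls of radius $\tau$ around them have total volume at most $(4e^3/(100k))^k<k^{-k}$. So some rational point $\lambda\in[0,1/k]^k$ lies outside all these balls.

*The instance.* Let $\bar x=\sum_i\lambda_ix_i$, and choose $g_0$ with $\|g_0\|=3/\kappa$. For each $i\le k$, a fraction $\lambda_i$ of the population is of kind $i$ and has $z=g_0+\bar x-x_i$. Everyone else has $z=g_0+\bar x$. Let $\pi_H\equiv1$ and $\pi_A\equiv0$. Then $g(\pi_H)=g_0$, $g(\pi_A)=0$ and $\|z\|\le3$, so the leverage is at most $\kappa$.

A batch of size $s\le b$ with $n_i$ members of kind $i$ has $v(B)=s\big(\sum_i(n_i/s-\lambda_i)x_i-g_0\big)$. Therefore
$$\frac1k\sum_{j\le k}|\langle\phi_j,v(B)\rangle|\ge s\,(\tau-3/\kappa).$$
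If the batching were robust, summing over batches and applying Lemma 2 would give $\tau\le9/\kappa$. This says $\kappa\Gamma\le900b$, contradicting (6). ∎

### A.3. Proof of Results in Section 5

We need a short list of groups that detects every small batch. The block argument below follows Montgomery-Smith (1990). Klein and Young (2015) prove a related lower bound on sparse approximation.

**Lemma 5.** *There is an absolute constant $C_1$ such that, for integers $1\le d\le b$, there is a list of $m\le bC_1^d$ vectors $\varepsilon_j\in\{\pm1\}^{2b}$, each with coordinate sum zero, with the following property. For every $u\in\mathbb R_{\ge0}^{2b}$ with at most $b$ nonzero entries, at least a $C_1^{-d}$ fraction of the indices $j$ satisfy*
$$\langle\varepsilon_j,u\rangle\ge\tfrac1{12}\sqrt{d/b}\,\|u\|_1.$$

*Proof.* Let $\varepsilon$ be a uniformly random sign vector with sum zero. Fix $u$, and assume by symmetry that it is supported on $[b]$ with $\|u\|_1=1$. Let $Q=\{i\le b:\varepsilon_i\ne\varepsilon_{i+b}\}$. Each $i\le b$ lies in $Q$ with probability at least $1/2$, so $u(Q)\ge1/4$ with probability at least $1/3$.

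Given $Q$, the signs $(\varepsilon_i)_{i\in Q}$ are independent and uniform. They are independent of the contribution of $[b]\setminus Q$ to $\langle\varepsilon,u\rangle$. That contribution is symmetric, so it is nonnegative with probability at least $1/2$.

Split $Q$ into $d$ parts, possibly empty, of size at most $2b/d$. By the Paley–Zygmund inequality and symmetry, each part $P$ contributes at least $\frac12\|u_P\|_2\ge\frac12u(P)\sqrt{d/(2b)}$ with probability at least $3/32$. Hence the desired inequality holds for $\varepsilon$ with probability at least $p_0=\frac16(3/32)^d$.

Each such inequality defines a halfspace, and halfspaces in $\mathbb R^{2b}$ have VC dimension $2b+1$. For $m$ independent draws, the expected largest deviation between the frequency and the probability of a halfspace is $O(\sqrt{b/m})$ (Vershynin 2018, Theorem 8.3.23). So some list of $O(b/p_0^2)$ draws gives all these halfspaces frequency at least $p_0/2$. ∎

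**Proof of Theorem 4.** Choose a rational $\rho\in[4/\kappa,5/\kappa]$, so that $\rho\le1/2$. A fraction $\rho$ of the population are *insiders*, and the others are divided equally among $2b$ *cells*. The human accepts exactly the insiders. Let $\eta_i=3/4$, and let the loss be the probability of error, $L_i(x)=3/4-x/2$. Then $\pi_*\equiv1$ is perfectly fair, and $L(\pi_H)-L(\pi_*)\ge1/4$.

Let $\pi$ be any policy with a robust $b$-batching. For a batch $B$, let $u_B\in\mathbb R_{\ge0}^{2b}$ record the sum of $\pi_i$ over its members in each cell. This vector has at most $b$ nonzero entries. Let $\omega_B$ be the sum of $1-\pi_i$ over the insiders in $B$.

Put $U=\sum_B\|u_B\|_1$. Then $U\le N$ and $\sum_B\omega_B\le\rho N$, and the ratio in the theorem is at most $2U/N$. For finite $p$, take the vectors of Lemma 5 with $d=1$. They satisfy
$$\frac1m\sum_j\sum_B|\langle\varepsilon_j,u_B\rangle|\ge\frac{U}{12C_1\sqrt b}.\tag{7}$$

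*Case $p\le2$.* The groups are the $2b$ cells and the set of insiders. Then $\|z_i\|_p\le2$ and $\rho/2\le\alpha(\pi_H)\le2\rho$, so $\pi_*$ has leverage at most $4/\rho\le\kappa$.

Extend $\varepsilon_j$ by zero on the insider coordinate. Its dual norm is $(2b)^{1-1/p}$. Because its coordinates sum to zero, $\langle\varepsilon_j,v(B)\rangle=\langle\varepsilon_j,u_B\rangle$. Lemma 2 bounds the left side of (7) by $4\rho N(2b)^{1-1/p}$. Thus $U/N=O(\rho\,b^{3/2-1/p})$, as required.

*Case $2<p<\infty$.* Let $G_j$ consist of the insiders and the cells on which $\varepsilon_j$ equals 1. Then $\mu_j=(1+\rho)/2$ and $|z_{ij}|\le1$, and $g_j(\pi_H)=\rho(1-\rho)/2$ for every $j$. Again the leverage is at most $4/\rho$. The $j$th coordinate of $v(B)$ satisfies
$$2v(B)_j=\langle\varepsilon_j,u_B\rangle-\rho\|u_B\|_1-(1-\rho)\omega_B.\tag{8}$$
Lemma 2, applied to the coordinate functionals, bounds the left side of (7) by $2\rho Nm^{1/p}+2\rho N$. Since $m\le C_1b$, we obtain $U/N=O(\rho\,b^{1/2+1/p})$.

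*Case $p=\infty$.* Use the same construction of groups with the given $d$. The leverage bound and (8) still hold. Every coordinate of $g(\pi_H)$ equals $\alpha(\pi_H)$, so accepting $B$ alone shows that $v(B)_j\le0$ for all $j$. By (8) and Lemma 5,
$$\tfrac1{12}\sqrt{d/b}\,\|u_B\|_1\le\rho\|u_B\|_1+\omega_B.$$
Summing over batches gives $U/N\le24\rho\sqrt{b/d}$. ∎

### A.4. Proof of Results in Section 6

**Proof of Theorem 5.** *Part 1.* Lewis (1978) proved that every $n$-dimensional subspace of $\ell_p$ is within Banach–Mazur distance $n^\beta$ of Euclidean space. Hence $\gamma(n)\le n^\beta$. Theorem 2 applies once $b^{1-\beta}\ge C_p\kappa$, with a threshold on $N$ that does not depend on $m$.

Conversely, Theorem 4 with $\pi=\pi_*$ forces $b^{1-\beta}\ge\kappa/C$ when $\kappa\ge10$. Smaller values of $\kappa$ are absorbed in the constant.

*Part 2, upper bound.* Assume $N>b$ and normalize as in the proof of Theorem 2. Run Algorithm 1 with $f_i=(1,0,0)$. The size bound in Step 1 and identity (4) do not use smoothness. Lemma 3 and the Gaussian maximal inequality give $\|\xi_\nu\|_\infty\le C_0\sqrt{2^{h(\nu)+1}b\log2m}$. By (2), every leaf satisfies
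$$\|v(B)-v([N])/J\|_\infty\le\sum_{h\ge1}2^{-h}C_0\sqrt{2^{h+1}b\log2m}=O\big(\sqrt{b\log2m}\big).$$
Thus $\|x_S\|_\infty=O\big(t\sqrt{\log(2m)/b}\big)$. This is at most $t\delta$ when $b$ is a large multiple of $\kappa^2\log2m$, and (4) then gives $\alpha(\pi_C)\le\alpha(\pi_H)$.

*Part 2, lower bound.* Let $C\ge e$ be the constant of Theorem 4. Take
$$d=\Big\lfloor\frac{\log m}{6\log C}\Big\rfloor,\qquad b=\Big\lfloor\frac{\kappa^2d}{2C^2}\Big\rfloor.$$
For large $\kappa$ and $m\ge\kappa^3$, we have $1\le d\le b$ and $bC^d\le m^{2/3}\,d\,m^{1/6}\le m$. Repeat groups if necessary to obtain exactly $m$ of them, which does not change the criterion. The bound in Theorem 4 is at most $1/\sqrt2<1$, so $\pi_*$ has no robust $b$-batching. Hence $b^*(\kappa)=\Omega(\kappa^2\log m)$. ∎
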